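\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{chngcntr}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F_\alpha(\mathcal M)}
\newcommand{\cH}{\mathcal H^\alpha}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dd}{\mathrm d}

\title{A Short Proof of the Minimax Rate for\\
Diffusion-Guided Local Intrinsic Dimension Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

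\begin{abstract}
The FLIPD field measures local intrinsic dimension by the rate at which a
Gaussian-smoothed density changes with the noise level $\sigma$. For
$\alpha$-smooth densities on a regular $d$-dimensional manifold,
\citet{seo2026minimax} proved that this field equals $d+O(\sigma^2)$ and that
its minimax integrated squared risk is of order $(n\sigma^d)^{-1}$ for
$n^{-1/(2\alpha+d)}\le\sigma\le\sigma_0$. We give short proofs of both
statements, with the same model, range of scales, and estimator. The lower
bound comes from a sign argument: the field is a weighted mean of squared
distances, so adding mass close to the query point decreases it. The bias
bound comes from one application of Green's identity. Neither argument
expands a kernel integral in powers of $\sigma$.
\end{abstract}

\section{Introduction}

Data in $\R^D$ often vary in far fewer than $D$ directions, and the
\emph{local intrinsic dimension} (LID) counts those directions near a given
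point. One way to find it is to add Gaussian noise of standard deviation
$\sigma$. On a $d$-dimensional support, the smoothed density $p_\sigma$ grows
like $\sigma^{d-D}$ as $\sigma\to0$ \citep{tempczyk2022lidl}. By the
Fokker--Planck equation, the exponent can be read from the score
$s_\sigma=\nabla\log p_\sigma$, which is what a diffusion model learns:
\[
 \sigma\partial_\sigma\log p_\sigma
 =\sigma^2\{\operatorname{div}s_\sigma+\|s_\sigma\|^2\}.
\]
This is the basis of the FLIPD method of \citet{kamkari2024geometric}.

\citet{leung2025convolutions} showed that the population FLIPD field converges
to the LID on smooth manifolds. \citet{andersson2025concentration} obtained
concentration and anti-concentration bounds for a related estimator built
from Gaussian kernel sums at two bandwidths. The closest work, and the source
of all three theorems below, is \citet{seo2026minimax}, who bounded the bias
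of the field and determined its minimax rate.

Their proof of the lower bound passes through ten auxiliary results. It packs
the manifold with disjoint bumps and corrects each to have zero mass. It then
approximates the effect of a bump by a Euclidean convolution, shows by Fourier
analysis that this effect is nonzero, and controls the other bumps by a sum
over shells and a third-order expansion. Their bias bound uses a uniform
atlas and expansions of both the kernel mass and its scale derivative. We ask:
\begin{center}
\emph{Can the bias and the minimax rate be obtained from exact identities
instead?}
\end{center}
They can, with one identity for each bound.

\subsection{Contributions}

Our contribution lies in the proofs, chiefly the first two listed here.

\begin{itemize}
\item \textbf{Lower bound by a sign argument.}
The field at $x$ is a weighted mean of $q(u)=\|u-x\|^2/\sigma^2$, and it is at
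least $1/2$. Mass added where $q\le1/4$ therefore lowers it, whatever other
perturbations are present; see \eqref{eq:sign}. Normalizing the density does
not affect this mean. We may thus use nonnegative, overlapping bumps on a
lattice in $\R^D$, and all the steps listed above become unnecessary.

\item \textbf{Bias by Green's identity.}
Integration by parts on the manifold gives a formula for the bias in which
every term is of order $\sigma^2$; see \eqref{eq:green}. The same formula
shows that the kernel mass is of order $\sigma^d$. It replaces the uniform
atlas and the localization lemma as well as the expansions.

\item \textbf{Upper bound by a triangle inequality.}
We keep the variance calculation of \citet{seo2026minimax} and replace their
clipped-ratio lemma by the single line \eqref{eq:triangle}.
\end{itemize}

The underlying tools are classical. Averaging two-point bounds over a
hypercube is the method of \citet{assouad1983}; see also
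\citet[Chapter~2]{tsybakov2009}. Integrating the Laplacian of an ambient
Gaussian over a submanifold is a standard calculation in mean curvature flow
\citep{huisken1990,colding2012}, and deducing mass bounds from a differential
inequality in the scale follows the pattern of the monotonicity formula
\citep{simon1983}. The treatment of the random denominator is familiar from
self-normalized importance sampling \citep{agapiou2017}. No result of
\citet{seo2026minimax} is assumed.

\section{Main Results}

This section recalls the setting of \citet{seo2026minimax} and states the
results under the numbers they carry there. Appendix~\ref{app:prelim} lists
the geometric facts we need. Appendices~\ref{app:bias}, \ref{app:lower},
and~\ref{app:upper} contain the proofs.

\subsection{Statistical Models}

Let $1\le d<D$ be integers, and let $\alpha>2$,
$\beta\ge\lceil\alpha\rceil+1$, $\tau>0$, and $L_\cM\ge1$. Put
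$r_\cM:=(4L_\cM)^{-1}$. For $a>0$ write $s_a:=\lceil a\rceil-1$ and
$\gamma_a:=a-s_a\in(0,1]$, and let $[\,\cdot\,]_\gamma$ be the
$\gamma$-H\"older seminorm.

The support $\cM\subset\R^D$ is a compact, connected, $d$-dimensional
$C^{s_\beta,\gamma_\beta}$ submanifold without boundary. Its reach is at least
$\tau$, meaning that points at distance less than $\tau$ from $\cM$ have a
unique nearest point in $\cM$. Each $x\in\cM$ has a relatively open
neighborhood parametrized by
\[
 \Psi_x(v)=x+v+N_x(v),\qquad v\in T_x\cM,\quad\|v\|<r_\cM,
\]
where $N_x(v)\perp T_x\cM$, $N_x(0)=0$, $DN_x(0)=0$, and
\[
 \|D^jN_x\|_\infty\le L_\cM\quad(2\le j\le s_\beta),\qquad
 [D^{s_\beta}N_x]_{\gamma_\beta}\le L_\cM.
\]
Smoothness of functions on $\cM$ is measured by
\[
 \|f\|_{\cH}:=\sup_{x\in\cM}\Bigl\{
 \max_{0\le j\le s_\alpha}\|D^j(f\circ\Psi_x)\|_\infty
 +[D^{s_\alpha}(f\circ\Psi_x)]_{\gamma_\alpha}\Bigr\}.
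\]
Let $f_0:=\vol_\cM(\cM)^{-1}$ be the uniform density. Given positive constants
$c_-,c_+,L_f$ with
\[
 \Delta_0:=\min\{f_0-c_-,\ c_+-f_0,\ L_f-\|f_0\|_{\cH}\}>0,
\]
the model is
\[
 \cF:=\Bigl\{f:\ \int_\cM f\,\dd\vol_\cM=1,\quad c_-\le f\le c_+,\quad
 \|f\|_{\cH}\le L_f\Bigr\}.
\]
We write $P_f$ for the law with density $f$ and $P_fh:=\int h\,\dd P_f$.
The symbol $\E_f$ denotes expectation over an i.i.d.\ sample $X_1,\dots,X_n$
from $P_f$.

The positive constants $c,C,\sigma_0$, and those implicit in $\lesssim$ and
$\asymp$, depend only on $D$, $d$, $\alpha$, $\beta$, $\tau$, $L_\cM$, $c_\pm$,
and $L_f$. In the lower bound they may also depend on $\Delta_0$. The values
of $c$ and $C$ can differ between occurrences.

\subsection{FLIPD Field}

For $\sigma>0$ set
\[
 q_{\sigma,x}(u):=\frac{\|u-x\|^2}{\sigma^2},\qquad
 K_{\sigma,x}:=e^{-q_{\sigma,x}/2},\qquad
 Z_\sigma(f,x):=P_fK_{\sigma,x}.
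\]
We abbreviate to $q$ and $K$ when $\sigma$ and $x$ are understood. The
smoothed density is $p_\sigma(x;f)=(2\pi\sigma^2)^{-D/2}Z_\sigma(f,x)$. Since
$\sigma\partial_\sigma K=qK$ and $\cM$ is compact, the FLIPD field is
\begin{equation}\label{eq:field}
 T_\sigma(x;f):=D+\sigma\partial_\sigma\log p_\sigma(x;f)
 =\frac{P_f[qK]}{P_fK}.
\end{equation}

\subsection{Finite-Scale Bias}

The first theorem compares the field with $d$. We include the size of the
kernel mass, which the same proof provides.

\begin{theorem}[Finite-scale bias]\label{thm:bias}
There is $\sigma_0>0$ such that, uniformly over $f\in\cF$, $x\in\cM$, and
$0<\sigma\le\sigma_0$,
\[
 |T_\sigma(x;f)-d|\lesssim\sigma^2
 \qquad\text{and}\qquad Z_\sigma(f,x)\asymp\sigma^d.
\]
\end{theorem}

For the remaining results, fix $\sigma_0\le r_\cM$ small enough that
Theorem~\ref{thm:bias} applies and gives
\begin{equation}\label{eq:range}
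 \tfrac12\le T_\sigma(x;f)\le d+\tfrac12
 \qquad(f\in\cF,\ x\in\cM,\ 0<\sigma\le\sigma_0).
\end{equation}

\subsection{Minimax Lower Bound}

An estimator is a jointly measurable real function $\widetilde T$ of the
sample and the query point. Its risk and the minimax risk are
\[
 \mathcal R_{n,\sigma}(\widetilde T,f)
 :=\E_f\int_\cM|\widetilde T(x)-T_\sigma(x;f)|^2\,\dd P_f(x),\qquad
 \mathfrak R_{n,\sigma}:=\inf_{\widetilde T}\sup_{f\in\cF}
 \mathcal R_{n,\sigma}(\widetilde T,f).
\]
Let $h_n:=n^{-1/(2\alpha+d)}$.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Whenever $h_n\le\sigma\le\sigma_0$,
\[
 \mathfrak R_{n,\sigma}\gtrsim(n\sigma^d)^{-1}.
\]
\end{theorem}

\begin{remark}[Pointwise form]
The proof gives slightly more. Under a single prior on $\cF$, the Bayes risk
is $\gtrsim(n\sigma^d)^{-1}$ at every $x\in\cM$; see \eqref{eq:pointwise}.
\end{remark}

\subsection{Empirical Denoising Score Matching}

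The estimator attaining this rate is obtained by denoising score matching
(DSM). Let $P_n$ be the empirical law and
$\widehat p_\sigma(y):=(2\pi\sigma^2)^{-D/2}P_nK_{\sigma,y}$. For vector fields
$s\in C^1(\R^D;\R^D)\cap L^2(\widehat p_\sigma)$, the DSM objective is
\[
 \widehat{\mathcal L}_\sigma(s):=\frac1n\sum_{i=1}^n
 \E_{\xi\sim N(0,I_D)}\bigl\|s(X_i+\sigma\xi)+\xi/\sigma\bigr\|^2.
\]
The following known facts \citep{vincent2011connection,seo2026minimax}
identify the resulting plug-in estimator with the empirical version of
\eqref{eq:field}.

\begin{proposition}[Empirical DSM representation]\label{prop:dsm}
The objective $\widehat{\mathcal L}_\sigma$ has exactly one minimizer, namely
$\widehat s_\sigma=\nabla\log\widehat p_\sigma$, and
\[
 \widehat T_\sigma^{\mathrm{raw}}(x)
 :=D+\sigma^2\{\operatorname{div}\widehat s_\sigma(x)
 +\|\widehat s_\sigma(x)\|^2\}=\frac{P_n[qK]}{P_nK}.
\]
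\end{proposition}

\subsection{Minimax Upper Bound}

Let $\widehat T_\sigma(x)$ be the point of $[0,D+1]$ nearest to
$\widehat T_\sigma^{\mathrm{raw}}(x)$.

\begin{theorem}[Matching upper bound]\label{thm:upper}
For all $n\ge1$ and $0<\sigma\le\sigma_0$,
\[
 \sup_{f\in\cF}\mathcal R_{n,\sigma}(\widehat T_\sigma,f)
 \lesssim1\wedge(n\sigma^d)^{-1}.
\]
Hence $\mathfrak R_{n,\sigma}\asymp(n\sigma^d)^{-1}$ whenever
$h_n\le\sigma\le\sigma_0$.
\end{theorem}

\section{Conclusion}

The minimax rate of the FLIPD field follows from its form as a weighted mean.
Once the perturbed densities are known to lie in the model, both risk bounds
use only three facts: small balls have mass $\gtrsim r^d$, the kernel mass is
of order $\sigma^d$, and the field satisfies \eqref{eq:range}. The risk bounds
make no further comparison with a tangent plane. This may be useful for
stratified supports, an extension proposed by \citet{seo2026minimax} that we
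do not treat here.

\appendix
\counterwithin{theorem}{section}

\section*{\Huge Appendix}

\section{Preliminaries}\label{app:prelim}

Let $\Delta_\cM$ be the Laplace--Beltrami operator. We quote two classical
results.
\begin{itemize}
\item \emph{Green's identity.} As $\cM$ is compact and has no boundary,
$\int g\,\Delta_\cM h\,\dd\vol_\cM=\int h\,\Delta_\cM g\,\dd\vol_\cM$ for all
$g,h\in C^2(\cM)$.
\item \emph{Federer's inequality} \citep[Theorem~4.18]{federer1959}. As $\cM$
has reach at least $\tau$,
$\operatorname{dist}(x-u,T_u\cM)\le\|x-u\|^2/(2\tau)$ for all $x,u\in\cM$.
\end{itemize}

We also need two direct consequences of the definition of the charts. First,
$\|DN_x\|\le L_\cM r_\cM=1/4$. Hence the chart and its Jacobian
$J_x=\det(I_d+DN_x^{\mathsf T}DN_x)^{1/2}$ satisfy
\begin{equation}\label{eq:chart}
 \|v\|\le\|\Psi_x(v)-x\|\le2\|v\|,\qquad 1\le J_x(v)\le2^d.
\end{equation}
In particular, $\Psi_x$ maps $\{\|v\|<r/2\}$ into the ambient ball $B(x,r)$, so
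\begin{equation}\label{eq:ball}
 P_f(B(x,r))\ge cr^d\qquad(f\in\cF,\ x\in\cM,\ 0<r\le r_\cM).
\end{equation}
Second, at $v=0$ the metric $I_d+DN_u^{\mathsf T}DN_u$ of the chart $\Psi_u$ is
the identity and its first derivatives vanish. Therefore
\begin{equation}\label{eq:laplace}
 \Delta_\cM h(u)=\Delta(h\circ\Psi_u)(0)\qquad(h\in C^2(\cM),\ u\in\cM).
\end{equation}
Since $\alpha>2$, every $f\in\cF$ is $C^2$, and \eqref{eq:laplace} gives
$|\Delta_\cM f|\le dL_f$.

\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

By \eqref{eq:field}, the bias is $P_f[(q-d)K]/P_fK$. We first bound the
numerator, at every scale.

\begin{lemma}\label{lem:green}
For all $f\in\cF$, $x\in\cM$, and $\sigma>0$,
\[
 \bigl|P_f[(q-d)K]\bigr|\le C\sigma^2Z_{2\sigma}(f,x).
\]
\end{lemma}

\begin{proof}
For $u\in\cM$, write $u-x=w+\nu$ with $w\in T_u\cM$ and $\nu\perp T_u\cM$. Let
$H:=\Delta N_u(0)$ be the mean curvature vector, so that $\|H\|\le dL_\cM$.
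We have
\[
 \tfrac12\|\Psi_u(v)-x\|^2=\tfrac12\|w+v\|^2+\tfrac12\|\nu+N_u(v)\|^2.
\]
At $v=0$, this function has gradient $w$ and Laplacian
$d+\langle\nu,H\rangle$. By \eqref{eq:laplace} and the chain rule,
\[
 \sigma^2\Delta_\cM K
 =\Bigl(\frac{\|w\|^2}{\sigma^2}-d-\langle\nu,H\rangle\Bigr)K
 =\Bigl(q-d-\frac{\|\nu\|^2}{\sigma^2}-\langle\nu,H\rangle\Bigr)K.
\]
Integrate against $f$ and apply Green's identity to get
\begin{equation}\label{eq:green}
 P_f[(q-d)K]
 =P_f\Bigl[\Bigl(\sigma^2\frac{\Delta_\cM f}{f}
 +\frac{\|\nu\|^2}{\sigma^2}+\langle\nu,H\rangle\Bigr)K\Bigr].
\end{equation}
Federer's inequality says that $\|\nu\|\le\sigma^2q/(2\tau)$, and
$|\Delta_\cM f|/f\le dL_f/c_-$. The absolute value of the integrand on the
right is therefore at most
\[
 C\sigma^2(1+q^2)e^{-q/2}\le C\sigma^2e^{-q/8}=C\sigma^2K_{2\sigma,x}.
 \qedhere
\]
\end{proof}

\subsection{Main Proof of Theorem~\ref{thm:bias}}

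\begin{proof}
Fix $f$ and $x$, and let $\Theta(\sigma):=(2\pi\sigma^2)^{-d/2}Z_\sigma(f,x)$.
Then $\sigma\Theta'(\sigma)=(2\pi\sigma^2)^{-d/2}P_f[(q-d)K]$. By
\eqref{eq:field} and Lemma~\ref{lem:green}, for all $\sigma>0$,
\begin{equation}\label{eq:ode}
 T_\sigma(x;f)-d=\frac{\sigma\Theta'(\sigma)}{\Theta(\sigma)},\qquad
 |\Theta'(\sigma)|\le A\sigma\,\Theta(2\sigma),
\end{equation}
where $A>0$ depends only on the model parameters.

We claim that $\Theta(\sigma)\to f(x)$ as $\sigma\to0$
\citep[cf.][Proposition~1]{leung2025convolutions}. No rate or uniformity is
needed here. The complement of the image of $\Psi_x$ lies at some distance
$\delta>0$ from $x$, so it contributes at most
$\sigma^{-d}e^{-\delta^2/(2\sigma^2)}\to0$. The image itself contributes
\[
 (2\pi)^{-d/2}\int_{\|z\|<r_\cM/\sigma}
 (Kf)(\Psi_x(\sigma z))\,J_x(\sigma z)\,\dd z.
\]
The integrand tends to $f(x)e^{-\|z\|^2/2}$, and by \eqref{eq:chart} it is at
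most $2^dc_+e^{-\|z\|^2/2}$. Dominated convergence proves the claim.

Since $\Theta$ is continuous and $\Theta(\sigma)\le\sigma^{-d}$, the claim
shows that $S:=\sup_{\sigma>0}\Theta(\sigma)$ is finite. Integrating the
inequality in \eqref{eq:ode} from $0$ gives
\begin{equation}\label{eq:integrated}
 |\Theta(\sigma)-f(x)|\le AS\sigma^2/2.
\end{equation}
Thus $\Theta(\sigma)\le c_++S/2$ if $\sigma\le A^{-1/2}$, while
$\Theta(\sigma)\le\sigma^{-d}\le A^{d/2}$ otherwise. Taking the supremum yields
$S\le\max\{2c_+,A^{d/2}\}$, which does not depend on $f$ or $x$. By
\eqref{eq:integrated}, there is then a uniform $\sigma_0$ such that
$c_-/2\le\Theta(\sigma)\le C$ for $\sigma\le\sigma_0$. This says that
$Z_\sigma(f,x)\asymp\sigma^d$, and \eqref{eq:ode} gives
$|T_\sigma(x;f)-d|\le2AS\sigma^2/c_-$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Assouad's Scheme}

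Fix a smooth $\phi:\R^D\to[0,1]$ that equals $1$ on $B(0,1/4)$ and vanishes
outside $B(0,3/8)$. For $k$ in the lattice $(4\sqrt D)^{-1}\mathbb Z^D$, put
$\phi_k(u):=\phi(u/\sigma-k)$. Let $\Lambda$ be the finite set of $k$ for which
$\phi_k$ is not identically zero on $\cM$. For
$\omega\in\Omega:=\{0,1\}^\Lambda$, define
\[
 b_\omega:=\sum_{k\in\Lambda}\omega_k\phi_k,\qquad
 f_\omega:=f_0\,\frac{1+\theta b_\omega}{1+\theta P_{f_0}b_\omega},\qquad
 \theta:=\varepsilon(n\sigma^d)^{-1/2},
\]
where $\varepsilon\in(0,1]$ is a small constant. Each $f_\omega$ is a
probability density on $\cM$. The hypothesis $h_n\le\sigma\le\sigma_0$ gives
$\theta\le\varepsilon\sigma^\alpha\le1$.

\begin{lemma}\label{lem:admissible}
If $\varepsilon$ is small enough, depending only on the model parameters and
$\Delta_0$, then $\theta b_\omega\le1$ on $\cM$ and $f_\omega\in\cF$ for every
$\omega\in\Omega$.
\end{lemma}

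\begin{proof}
The number of supports of the $\phi_k$ containing a given point is bounded in
terms of $D$. Hence $\|D^jb_\omega\|_\infty\le C\sigma^{-j}$ on $\R^D$ for
$0\le j\le s_\alpha+1$. Since $s_\alpha+1\le s_\beta$ and $\sigma\le1$, the
chain rule gives the same bounds for $h:=b_\omega\circ\Psi_x$, uniformly in
$x$. The domain of $h$ is convex, so
\[
 \|D^{s_\alpha}h(v)-D^{s_\alpha}h(v')\|
 \le C\sigma^{-s_\alpha}\min\{1,\|v-v'\|/\sigma\}
 \le C\sigma^{-\alpha}\|v-v'\|^{\gamma_\alpha}.
\]
Thus $\|\theta b_\omega\|_{\cH}\le C\theta\sigma^{-\alpha}\le C\varepsilon$.
This norm dominates the supremum norm on $\cM$, and so
\[
 \|f_\omega-f_0\|_\infty\le\|f_\omega-f_0\|_{\cH}
 =\frac{f_0\,\|\theta b_\omega-\theta P_{f_0}b_\omega\|_{\cH}}
       {1+\theta P_{f_0}b_\omega}
 \le2c_+C\varepsilon.
\]
Choose $\varepsilon$ with $C\varepsilon\le1$ and $2c_+C\varepsilon\le\Delta_0$.
\end{proof}

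\subsection{Main Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Fix an estimator $\widetilde T$ and a point $x\in\cM$. Some lattice point $k$
satisfies $\|x/\sigma-k\|\le1/8$. Then $\phi_k$ equals $1$ on $B(x,\sigma/8)$
and vanishes outside $B(x,\sigma/2)$; in particular, $k\in\Lambda$.

Let $\omega,\omega'\in\Omega$ differ only in coordinate $k$, with $\omega_k=0$,
and put $f:=f_\omega$ and $g:=f_{\omega'}$. With
$\psi:=\theta\phi_k/(1+\theta b_\omega)$, the density $g$ is proportional to
$(1+\psi)f$. By Lemma~\ref{lem:admissible}, on $\cM$ we have
\begin{equation}\label{eq:psi}
 \frac gf=\frac{1+\psi}{1+P_f\psi},\qquad
 \frac\theta2\,\mathbf 1_{B(x,\sigma/8)}\le\psi\le
 \theta\,\mathbf 1_{B(x,\sigma/2)}.
\end{equation}

\emph{The two fields differ at $x$.}
Write $t:=T_\sigma(x;f)$ and $t':=T_\sigma(x;g)$. On $B(x,\sigma/2)$ we have
$q\le1/4$. There $K\ge1/2$, and $t-q\ge1/4$ by \eqref{eq:range}. Moreover,
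$P_f[(t-q)K]=0$ by \eqref{eq:field}. Consequently,
\begin{equation}\label{eq:sign}
 t-t'=\frac{P_g[(t-q)K]}{P_gK}
 =\frac{P_f[(t-q)K\psi]}{P_f[K(1+\psi)]}
 \ge\frac{\theta\,P_f(B(x,\sigma/8))}{32\,Z_\sigma(f,x)}
 \ge c\theta,
\end{equation}
where the last step uses \eqref{eq:ball} and Theorem~\ref{thm:bias}.

\emph{The two samples are hard to distinguish.}
By \eqref{eq:psi}, $\psi\ge0$ and $\psi^2\le2\theta^2K$. Hence
\[
 P_f[(g/f)^2]=\frac{1+2P_f\psi+P_f[\psi^2]}{(1+P_f\psi)^2}
 \le1+2\theta^2Z_\sigma(f,x)\le1+\frac{C\varepsilon^2}{n}.
\]
The likelihood ratio $L:=\prod_{i=1}^n(g/f)(X_i)$ therefore satisfies $\E_fL=1$
and $\E_fL^2\le e^{C\varepsilon^2}$. Fix $\varepsilon$ so small that
Lemma~\ref{lem:admissible} applies and $e^{C\varepsilon^2}\le2$. Then
$\E_f|L-1|\le1$, so $\E_f[1\wedge L]=1-\frac12\E_f|L-1|\ge\frac12$. Since
$(y-t)^2+(y-t')^2\ge(t-t')^2/2$ for every real $y$,
\[
 \E_f|\widetilde T(x)-t|^2+\E_g|\widetilde T(x)-t'|^2
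 \ge\frac{(t-t')^2}{2}\,\E_f[1\wedge L]\ge c\theta^2.
\]

\emph{Averaging.}
The pairs $\{\omega,\omega'\}$ partition $\Omega$, and $x$ was arbitrary. Thus
\begin{equation}\label{eq:pointwise}
 \frac1{|\Omega|}\sum_{\omega\in\Omega}
 \E_{f_\omega}|\widetilde T(x)-T_\sigma(x;f_\omega)|^2\ge c\theta^2
 \qquad\text{for every }x\in\cM.
\end{equation}
The family $(f_\omega)$ does not depend on $x$, so we may integrate
\eqref{eq:pointwise} against $P_{f_0}$. As $f_\omega\ge(c_-/c_+)f_0$, Tonelli's
theorem gives
\[
 \sup_{f\in\cF}\mathcal R_{n,\sigma}(\widetilde T,f)
 \ge\frac1{|\Omega|}\sum_{\omega\in\Omega}
 \mathcal R_{n,\sigma}(\widetilde T,f_\omega)
 \ge c\theta^2=\frac{c\varepsilon^2}{n\sigma^d}.
 \qedhere
\]
\end{proof}

\section{Empirical DSM and Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Proof of Proposition~\ref{prop:dsm}}

\begin{proof}
Hold the sample fixed, and draw $X\sim P_n$ and $\xi\sim N(0,I_D)$
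independently. Then $Y:=X+\sigma\xi$ has density $\widehat p_\sigma$, and
$\widehat{\mathcal L}_\sigma(s)=\E\|s(Y)-(X-Y)/\sigma^2\|^2$. Over
$L^2(\widehat p_\sigma)$, the minimizer is unique up to null sets and equals
\[
 \E\Bigl[\frac{X-Y}{\sigma^2}\Bigm|Y=y\Bigr]
 =\frac{\sum_i(X_i-y)K_{\sigma,y}(X_i)}{\sigma^2\sum_iK_{\sigma,y}(X_i)}
 =\nabla\log\widehat p_\sigma(y).
\]
This field is smooth. It is the only continuous minimizer because
$\widehat p_\sigma>0$ everywhere. The formula for
$\widehat T_\sigma^{\mathrm{raw}}$ follows from the ambient identities
$\operatorname{div}\widehat s_\sigma+\|\widehat s_\sigma\|^2
=\Delta\widehat p_\sigma/\widehat p_\sigma$ and $\sigma^2\Delta_xK=(q-D)K$.
\end{proof}

\subsection{Main Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Fix $f\in\cF$ and $x\in\cM$, and write
\[
 t:=T_\sigma(x;f),\qquad Z:=P_fK,\qquad \widehat Z:=P_nK,\qquad
 \widehat W:=P_n[(q-t)K].
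\]
Proposition~\ref{prop:dsm} gives
$\widehat T_\sigma^{\mathrm{raw}}(x)-t=\widehat W/\widehat Z$. By
\eqref{eq:range}, $t\in[0,D+1]$, so the error $e:=|\widehat T_\sigma(x)-t|$ is
at most $|\widehat W|/\widehat Z$ and also at most $D+1$. Hence
\begin{equation}\label{eq:triangle}
 Ze\le\widehat Ze+|\widehat Z-Z|\,e\le|\widehat W|+(D+1)|\widehat Z-Z|.
\end{equation}
Both $\widehat W$ and $\widehat Z-Z$ are averages of $n$ centered i.i.d.\
variables. Since $(q-t)^2K\le C$ and $K\le1$,
\[
 \E_f\widehat W^2=\frac{P_f[(q-t)^2K^2]}n\le\frac{CZ}n,\qquad
 \E_f(\widehat Z-Z)^2\le\frac{P_f[K^2]}n\le\frac Zn.
\]
By \eqref{eq:triangle} and Theorem~\ref{thm:bias},
$\E_f[e^2]\le C/(nZ)\le C/(n\sigma^d)$. Also $e^2\le(D+1)^2$. Integrating in
$x$ against $P_f$ proves the upper bound, and Theorem~\ref{thm:lower} supplies
the matching lower bound.
\end{proof}

\end{document}
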